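# Calibrated Choice and Global Stability in the Centipede Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best experienced payoff dynamics in the centipede game. A revising agent tries each strategy against fresh opponents and keeps the one that did best. Sandholm, Izquierdo and Izquierdo (2019) found numerically that, with one trial per strategy, a single cooperative state attracts every state except backward induction. We prove this for every length $d\ge3$, with an exponential rate of convergence that does not depend on $d$. The result covers a class of tie-breaking rules, and shows that the Osborne–Rubinstein sampling equilibrium of this game is unique and globally stable. The proof treats a revision as a *calibrated* selection, in the sense of the literature on fair bandits, and turns the smoothness of such selections into a contraction. We also show that with $\kappa$ trials per strategy, play from every interior state concentrates on the last $O(\kappa^4\log 2\kappa)$ nodes, however long the game is.

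## 1 Introduction

Consider two large populations whose members are matched to play the centipede game [7]. The players take turns to stop or to pass, for at most $d$ moves. A pass costs the mover 1 and gives the opponent 3. Backward induction tells the first mover to stop at once, although experimental subjects rarely do so in such games [4]. Suppose that the agents do not reason about the game at all. From time to time an agent tries out each of her strategies, and adopts the one with the highest realized payoff. Where does play end up?

Sandholm, Izquierdo and Izquierdo [9] studied this question. Their central finding is that, with one trial per strategy, almost all trajectories approach one state, at which play reaches the last few nodes and which barely depends on $d$. But (i) beyond the very shortest games this finding rests on numerical evidence, and to our knowledge even the uniqueness of that state is unproved for $d\ge7$; and (ii) with several trials per strategy, the evidence that cooperation survives is also numerical.

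In this work we close both gaps, using an idea from *calibrated fairness* [3]. A calibrated rule selects an arm with the probability that its realized reward is the highest. Liu et al. [3] implement such a rule by drawing one reward for each arm, and show that it is *smooth*: arms whose reward distributions are close in total variation are selected with similar probabilities. A revising agent runs exactly this rule, with strategies as arms and with the other population supplying the reward distributions.

Smoothness enters twice. First, all strategies that the opponent preempts have the same reward distribution, so under uniform tie-breaking they are selected equally often. This gives bounds that confine every trajectory to a small box. Second, a localized smoothness bound shows that the selection probabilities are almost insensitive to all but a few coordinates of the state. This makes the dynamics a contraction on the box, whatever the dimension.

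### 1.1 Our Results

Our main result (Theorem 3) concerns one trial per strategy. It holds for every $d\ge3$ and every tie-breaking rule that does not favor stopping later. We show that there is a rest point with full support such that:

1. it attracts every state other than backward induction, and the distance to it at time $t$ is $O(\delta^{-1/25}e^{-t/100})$, where $\delta$ is the initial mass of agents who deviate from backward induction;
2. at this rest point, more than 99.5% of matches reach the last four nodes; and
3. it converges doubly exponentially fast as $d$ grows.

The constants are absolute, so the time needed for cooperation to emerge does not grow with the length of the game. We have not optimized them. All computations can be checked by hand.

In Section 5 we allow $\kappa$ trials per strategy and arbitrary tie-breaking. Convergence is not to be expected here, since [9] observes cycles. We prove that every interior trajectory nevertheless concentrates on the last $O(\kappa^4\log2\kappa)$ nodes (Theorem 10). This number cannot be made sublinear in $\kappa$.

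### 1.2 Related work

Osborne and Rubinstein [5] introduced the testing procedure and its equilibria. For the centipede game, they showed that the equilibrium probability of stopping immediately vanishes as the game grows. Sethi [11] introduced the associated dynamics.

The closest work is [9], which breaks ties in favor of the earliest stop. With one trial, these authors prove that backward induction is repelling for all $d\ge3$. Using exact computer algebra, they prove for $3\le d\le6$ that there is exactly one other rest point and that it is locally stable. For lengths up to 20 they compute this point numerically and test a candidate Lyapunov function. Our Lemma 4 is a quantitative form of their repulsion result.

Later papers give criteria for the local stability of strict equilibria [1, 10], and global results for the prisoner's dilemma, where the state is one-dimensional [1]. Monotone selection dynamics behave differently in the centipede game, and lead to the backward induction outcome [6].

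The smoothness theorem of [3] compares two arms in one instance. We also compare one arm across nearby instances, as Devic et al. [2] do for rankings. The derivative formula that we use is of Margulis–Russo type [8], and iterating bounds on upper and lower limits is a standard device in population dynamics. We prove everything that we need.

## 2 The Setting

Let $N=d+1\ge4$. We number strategies from the end of the game. For $2\le n\le N$, strategy $n$ passes until node $d+2-n$ and stops there. Strategies $0$ and $1$ never stop. One population owns the even strategies and the other owns the odd ones.

When strategy $k$ meets strategy $m$, its payoff is $d+1-c(k,m)$ if it belongs to the first mover and $d+3-c(k,m)$ otherwise, where the *cost* is

$$c(k,m)=\begin{cases}k&\text{if } m<k,\\ m+2&\text{if } m>k.\end{cases}$$

Agents thus prefer low costs. Note that $k\le c(k,m)\le\max(k,m+2)$.

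Let $z_n$ be the fraction of its population that uses strategy $n$. We describe the state by the tails

$$T_n=z_n+z_{n+2}+z_{n+4}+\cdots,\qquad u_n=1-T_n.$$

Here $T_0=T_1=1$, and $T_n=0$ for $n>N$. The states $T=(T_2,\dots,T_N)$ form a convex set. We write $q_n=\lfloor n/2\rfloor$ for the number of strategies below $n$ in the same population.

### 2.1 Calibrated Revision

A revising agent plays each of her strategies against $\kappa$ opponents, all drawn independently from the other population. She chooses a strategy of least average cost. Let $\pi_n$ be the probability that she chooses $n$, and put $\Phi_n=\pi_n+\pi_{n+2}+\cdots$.

**Definition (Best experienced payoff dynamics).** The state evolves by $\dot z_n=\pi_n-z_n$, or equivalently

$$\dot T=\Phi(T)-T.\tag{1}$$

*Interpretation.* The vector $\pi$ is the calibrated policy for the reward distributions that the opponents currently generate. A rest point is a state at which each population is calibrated against the other.

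If $y$ is the mass of a set of strategies and $f$ is the probability of choosing from that set, then

$$y(t)=e^{-(t-s)}y(s)+\int_s^te^{-(t-r)}f(r)\,dr.\tag{2}$$

In particular, $|\dot y|\le1$ and no mass decays faster than $e^{-t}$. We use these facts throughout.

### 2.2 Tie-Breaking

**Definition (Cautious rule).** A tie-breaking rule assigns to each finite set of tied strategies a distribution on that set. It is *cautious* if, within each set, a larger strategy (an earlier stop) gets at least as much probability as a smaller one.

Both the earliest-stop rule of [9] and the uniform rule of [5] are cautious. The *backward induction state* has $z_N=z_{N-1}=1$. We measure distance from it by $\delta=u_N+u_{N-1}$.

**Example.** Take $d=3$, $\kappa=1$ and the earliest-stop rule. Then

$$\Phi_2=1-T_3+T_3^2,\qquad \Phi_3=T_2(1-T_4)+T_4^2,\qquad \Phi_4=T_3^2.$$

At a rest point, $(1-T_3)(1-T_3-T_3^2)=0$. The root $T_3=1$ is backward induction, and $T_3\approx0.618$ is the cooperative state. In longer games, both the number of equations and their degrees grow with $d$.

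Section 3 develops the properties of calibrated selection that we need. Section 4 proves the main result. Both sections assume $\kappa=1$ and a cautious rule. Section 5 removes these two assumptions.

## 3 Smooth selection

Let $M_k$ be the opponent met by strategy $k$. Throughout, $k$ ranges over the strategies of the revising agent.

**Lemma 1.** Let $2\le n\le N$ and $q=q_n$. Let $E_n$ be the event that $M_k\ge n+1$ for all $k\le n$, and let $R_n=\Pr(E_n\text{ and the choice is below }n)$.

(a) $\Phi_n=T_{n-1}^q(1-T_{n+1})+T_{n+1}^{q+1}-R_n$, and $\pi_n\ge T_{n-1}^q(1-T_{n+1})$.

(b) $R_n\le\frac q{q+1}T_{n+1}^{q+1}$. If $n+2\le N$, then $R_n\le\frac q{q+1}T_{n+1}^{q+1}T_{n+3}$.

(c) For $m\in\{n-1,n+1,\dots\}$ with $m\le N$,
$$1-\Phi_n\ge(1-T_m^q)\,T_m^{(m-n+1)/2}.$$
In particular, $\Phi_n\le T_{n-1}^q$.

*Proof.* (a) Let $W=\min_{k<n}M_k$. If $W\le n-3$, some strategy costs less than $n$, so the choice is below $n$. If $W\ge n-1$ and $M_n<n$, then strategy $n$ costs $n$ and all others cost more. This case has probability $T_{n-1}^q(1-T_{n+1})$. If $W=n-1$ and $M_n>n$, then some strategy below $n$ costs $n+1$, while strategies $n$ and above cost at least $n+2$. The remaining case is $E_n$, which has probability $T_{n+1}^{q+1}$.

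(b) Conditional on $E_n$, all costs are independent, and the $q+1$ strategies $k\le n$ have identically distributed costs $M_k+2$. Under uniform tie-breaking they are therefore chosen equally often, and the $q$ strategies below $n$ get probability at most $q/(q+1)$. In any tied set, a cautious rule gives the strategies below $n$ no more probability than the uniform rule does. This proves the first bound.

On $E_n$, every $k\le n$ costs at least $n+3$. If strategy $n+2$ exists, a choice below $n$ therefore also requires $M_{n+2}\ge n+3$. Conditioning on this event as well gives the second bound.

(c) Suppose that some $k<n$ meets an opponent below $m$, and that each of the $(m-n+1)/2$ strategies in $[n,m-1]$ meets an opponent at least $m$. Then some strategy below $n$ costs at most $m$, while every strategy from $n$ upward costs at least $m+1$. ∎

We next ask how the selection responds to the state. Increasing $T_m$ alone moves mass from $m-2$ to $m$. The probability of an event $A$ is multilinear in the laws of the $M_k$, so

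$$\frac{\partial \Pr(A)}{\partial T_m}=\sum_k\Big[\Pr(A\mid M_k=m)-\Pr(A\mid M_k=m-2)\Big].\tag{3}$$

Bounding each term by 1 gives a plain total variation bound, which grows with the number of strategies. We do better by charging a strategy only when it can win.

**Lemma 2.** Let $n,m\in\{2,\dots,N\}$ have opposite parity, and let $r=\lfloor(m+1)/2\rfloor$.

(a) $\partial\Phi_n/\partial T_m$ is $0$ if $m<n-1$, and is $q_nT_{n-1}^{q_n-1}(1-T_{n+1})$ if $m=n-1$.

(b) $|\partial\Phi_n/\partial T_m|\le r\,T_{m-2}^{\,r-1}$.

*Proof.* (a) The cost of a strategy $k>n$ is the same against all opponents up to $n+1$. Hence $R_n$ depends only on $T_{n+1},T_{n+3},\dots$, and Lemma 1(a) gives the claim.

(b) In (3), the terms with $k>m$ vanish, since $k$ costs $k$ in both cases. There are $r$ strategies $k<m$. Such a $k$ costs at least $m-1$ in both cases, and at least $m$ unless $k=m-1$. Suppose that another strategy $k'<m$ meets an opponent below $m-2$. Then $k'$ costs at most $\max(k',m-2)$, which is strictly less than the cost of $k$ in both cases, so the choice is unaffected. Each of the $r$ terms is thus at most $T_{m-2}^{r-1}$ in absolute value. ∎

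## 4 Global stability

**Theorem 3.** There is an absolute constant $C$ with the following property. For $\kappa=1$, every $d\ge3$ and every cautious rule, (1) has an asymptotically stable rest point $T^*$ with full support, and:

1. every solution with $\delta>0$ at time $0$ satisfies, for all $t\ge0$,
$$\max_n|T_n(t)-T_n^*|\le C\,\delta^{-1/25}e^{-t/100};$$
2. $T_n^*\le6^{-3^{n-5}}$ for all $n\ge5$;
3. for a fixed rule and $4\le d<d'$, the rest points for lengths $d$ and $d'$ differ by at most $C\cdot6^{-3^{d-4}}$ in each coordinate.

By part 1, there is no other rest point except possibly backward induction. By part 2, a match stops before the last four nodes with probability at most $T_6^*+T_7^*<0.005$.

The proof has three steps. We show that deviations spread to the end of the game in bounded time, that the state then enters a small box, and that $\Phi$ is a contraction on this box.

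### 4.1 Leaving backward induction

Let $V=3u_{N-1}+2u_N$.

**Lemma 4.** If $\delta>0$ at time $0$, then $V\ge1/3$ by time $4\ln(2/\delta)$. Once $V\ge1/3$, this remains true.

*Proof.* Write $u=u_{N-1}$ and $v=u_N$. Since $q_N\ge2$ and $q_{N-1}\ge1$, Lemma 1(c) gives $\dot v\ge2u-u^2-v$ and $\dot u\ge v(1-v)-u$. When $V\le1/3$ we have $u\le1/9$ and $v\le1/6$, so

$$\dot V\ge u(1-2u)+v(1-3v)\ge V/4.$$

Both claims follow, because $V(0)\ge2\delta$. ∎

Put $\theta_n=1/(5n)$. The next two lemmas move mass toward the end of the game, first by one index and then by half of the remaining distance.

**Lemma 5.** Let $4\le m\le N$ and $0<\alpha\le1$. If $u_m(0)\ge\alpha\theta_m$, then $u_{m-1}\ge\min(\theta_{m-1},\alpha/30000)$ at some time in $[0,1]$.

*Proof.* We may assume that $u_{m-1}<\theta_{m-1}$ on $[0,1]$. Then $T_{m-1}^{q_m}\ge4/5$, and Lemma 1(a) gives $\Phi_m\ge\frac45(1-T_{m+1})$.

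We claim that $I=\int_0^1T_m\,dt$ is at least $1/100$. We may assume $I\le1/10$. Since $\Phi_{m+1}\le T_m$, we have $T_{m+1}(t)\le e^{-t}+I<3/4$ on $[1/2,1]$. Thus $\Phi_m\ge1/5$ there, and $T_m\ge\frac15(1-e^{-1/4})\ge1/25$ on $[3/4,1]$. This proves the claim.

On $[0,1]$ we have $u_m\ge\alpha\theta_m/e$. As $q_{m-1}\ge m/4$, it follows that

$$1-T_m^{q_{m-1}}\ge1-e^{-\alpha/(20e)}\ge\alpha/110.$$

Lemma 1(c) gives $1-\Phi_{m-1}\ge\alpha T_m/110$. Hence $u_{m-1}(1)\ge\alpha I/(110e)\ge\alpha/30000$. ∎

**Lemma 6.** Let $100\le m\le N$ and $u_m(0)=\theta_m$. Then, for some $j$ with $0.4m\le j\le0.51m$, we have $u_j\ge\theta_j$ at some time in $[0,40/m]$.

*Proof.* Take $n\in(m/2-2,m/2]$ of parity opposite to $m$, and put $q=q_n\ge m/5$. Up to time $1/(10m)$ we have $\frac1{10m}\le u_m\le\frac3{10m}$. During this time Lemma 1(c) gives

$$1-\Phi_n\ge(1-e^{-1/50})\cdot0.85\ge1/60.$$

So $u_n\ge1/(700m)$ at time $1/(10m)$.

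Suppose that $u_n<\theta_n$ and $u_{n+1}<\theta_{n+1}$ throughout $[0,40/m]$. Then $qu_n$ and $qu_{n+1}$ are at most $1/10$, and $T_{n+1}\ge0.99$. We have $1-(1-u)^q\ge0.95\,qu$ whenever $qu\le1/10$, so Lemma 1(c) yields

$$1-\Phi_n\ge0.9\,q\,u_{n+1},\qquad1-\Phi_{n+1}\ge0.9\,q\,u_n.$$

The sum $s=u_n+u_{n+1}$ therefore satisfies $\dot s\ge(0.18m-1)s\ge ms/6$. Since $0.1+6\ln700<40$, it exceeds $1/m$ by time $40/m$. This contradicts $s<2/(5n)\le1/m$. ∎

**Proposition 7.** There are absolute constants $c,\tau_0>0$ such that $V(0)\ge1/3$ implies $T_3(t)\le1-c$ for all $t\ge\tau_0$.

*Proof.* Since $\max(u_{N-1},u_N)\ge1/15=\theta_3$, there is a least $m\ge3$ with $u_m(0)\ge\theta_m$. We first show that $u_j\ge\theta_j$ at some time in $[0,2]$, for some $3\le j\le10^4$.

This is clear if $m\le10^4$. Otherwise $\theta_{m-1}<1/30000$, so by Lemma 5, $u_{m-1}$ reaches $\theta_{m-1}$ by time 1. Every $u_j$ with $3\le j<m$ starts below $\theta_j$, and so equals $\theta_j$ when it first reaches that value. We can therefore apply Lemma 6 repeatedly, at these first hitting times, until the index is at most $10^4$. The indices decrease geometrically, so this takes additional time at most $40/(0.49\cdot10^4)<1$.

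Now apply Lemma 5 at most $10^4$ times. Each application lowers the index by one and replaces $\alpha$ by $\alpha/30000$. Thus $u_3$ exceeds a positive absolute constant at some time before $\tau_0=10^4+2$. By (2), $u_3(\tau_0)\ge c$ for an absolute $c>0$. By Lemma 4, the same argument can be started at any later time. ∎

### 4.2 A trapping region

Define a box $B$ of states as follows.

| | $T_2$ | $T_3$ | $T_4$ | $T_5$ | $T_n,\ n\ge6$ |
|---|---|---|---|---|---|
| $N=4$ | $[.72,.77]$ | $[.51,.64]$ | $[.26,.41]$ | | |
| $N\ge5$ | $[.72,.77]$ | $[.59,.63]$ | $[.29,.40]$ | $\le.16$ | $\le.004$ |

**Proposition 8.** There is an absolute constant $t_1$ such that every solution with $V(0)\ge1/3$ lies in $B$ for all $t\ge t_1$. The inequalities in the table then hold with a fixed positive slack.

*Proof.* We treat two families of solutions with $V(0)\ge1/3$, each taken over all cautious rules: those with $N=4$, and those with any $N\ge5$. For either family, let

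$$h_n=\lim_{t\to\infty}\sup T_n(s),\qquad l_n=\lim_{t\to\infty}\inf T_n(s),$$

where the supremum and infimum run over the family and over $s\ge t$. Suppose that $\Phi_n\le f(T_2,\dots,T_7)$ for a continuous function $f$. By (2), $h_n$ is at most the maximum of $f$ on $\prod_i[l_i,h_i]$. Lower bounds transfer in the same way.

Write $g(y)=1-y+y^2$. Lemma 1 gives

$$\Phi_2\le g(T_3),\qquad\Phi_3\le T_2(1-T_4)+T_4^2,\tag{4}$$

$$h_4\le h_3^2,\qquad h_5\le h_4^2,\qquad h_6\le h_5^3,\qquad h_7\le h_6^3.\tag{5}$$

*First lower bounds.* By Lemma 1(a) and (b),

$$\begin{aligned}
\Phi_2&\ge1-T_3+T_3^2/2\ge1/2,\\
\Phi_3&\ge T_2(1-T_4)+T_4^2/2\ge T_2-T_2^2/2,\\
\Phi_4&\ge T_3^2(1-T_5)+T_5^3/3\ge T_3^2-2T_3^3/3.
\end{aligned}$$

Hence $l_2\ge1/2$, $l_3\ge3/8$ and $l_4\ge27/256>0.1$.

*An upper bound.* We claim that, for $\lambda>0$ and $5/8\le\eta<1$,

$$l_4\ge\lambda\ \text{ and }\ (1-\eta)^2<\lambda\big(g(\eta)-\lambda\big)\quad\Longrightarrow\quad h_3<\eta,\ \ h_2\le g(\eta).\tag{6}$$

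Suppose that $h=h_3\ge\eta$. Proposition 7 gives $h<1$. Since $l_3\ge3/8\ge1-h$, (4) gives $h_2\le g(h)$. The bound on $\Phi_3$ in (4) is convex in $T_4$, so it suffices to evaluate it at $T_4=\lambda$ and $T_4=h^2$:

$$h\le\max\{g(h)(1-\lambda)+\lambda^2,\ 1-h+h^3\}.$$

The second entry minus $h$ is $(1-h)(1-h-h^2)$, which is negative for $5/8\le h<1$. The first entry minus $h$ is $(1-h)^2-\lambda(g(h)-\lambda)$, which is decreasing on $[1/2,1]$ and negative at $\eta$. This contradiction proves $h_3<\eta$. The bound on $h_2$ follows from (4).

Taking $\lambda=.1$ in (6) gives $h_3<.74$ for both families.

*The case $N\ge5$.* Suppose that $h_3\le\eta$ and $\eta^4\le w\le1$. By (5), $h_5\le w$ and $h_6\le w^3$. Lemma 1(a) and (b) give

$$\Phi_2\ge1-T_3+T_3^2\Big(1-\frac{T_5}2\Big),\quad\Phi_3\ge T_2(1-T_4)+T_4^2\Big(1-\frac{T_6}2\Big),\quad\Phi_4\ge T_3^2(1-T_5).$$

Minimizing the two quadratics, we obtain

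$$l_2\ge1-\frac1{4-2w},\qquad l_3\ge l_2-\frac{l_2^2}{4-2w^3},\qquad l_4\ge l_3^2(1-w).$$

We alternate these bounds with (6).

| $h_3<$ | $w$ | $l_2\ge$ | $l_3\ge$ | $l_4\ge$ | new $\eta$ | check of (6) |
|---|---|---|---|---|---|---|
| .74 | .300 | .705 | .579 | .234 | .65 | $.1225<.1260$ |
| .65 | .179 | .725 | .593 | .288 | .63 | $.1369<.1379$ |
| .63 | .158 | .728 | .595 | .298 | | |

Finally, $h_2\le.7669$, $h_4\le.3969$, $h_5\le.158$ and $h_6,h_7<.004$. Since $T_n\le\max(T_6,T_7)$ for $n\ge6$, this proves the claim.

*The case $N=4$.* Here $\Phi_2=g(T_3)$ and $\Phi_4=T_3^2$. Thus $l_2\ge3/4$, $l_3\ge15/32$ and $l_4\ge.219$. Now (6) gives $h_3<.66$, so $h_4\le.436$. The function $\frac34(1-y)+y^2/2$ decreases on $[0,3/4]$, and evaluating it at $.436$ gives $l_3\ge.518$. Hence $l_4\ge.268$. A last use of (6) gives $h_3<.64$, $h_2\le.7696$ and $h_4\le.4096$. ∎

### 4.3 From smoothness to contraction

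Let $\|y\|=\max_n|y_n|/\omega_n$. For $N=4$ take $(\omega_2,\omega_3,\omega_4)=(.3,1,1.35)$. For $N\ge5$ take $(\omega_2,\omega_3,\omega_4,\omega_5)=(.7,1,2,1.7)$, and $\omega_n=.15$ for $n\ge6$.

**Proposition 9.** For all states $T,T'\in B$, we have $\|\Phi(T)-\Phi(T')\|\le0.99\,\|T-T'\|$.

*Proof.* Write $\partial_m$ for $\partial/\partial T_m$. Since $B$ is convex, it suffices to show that $\sum_m|\partial_m\Phi_n|\,\omega_m\le0.99\,\omega_n$ on $B$.

Let $N=4$. Then $\Phi_3=T_2(1-T_4)+(1-\beta)T_4^2$, where $\beta\le1/2$ is the probability of choosing $1$ from the tie $\{1,3\}$. So $|\partial_3\Phi_2|\le.28$, $|\partial_2\Phi_3|\le.74$, $|\partial_4\Phi_3|\le.51$ and $|\partial_3\Phi_4|\le1.28$. The three weighted sums are at most $.28$, $.911$ and $1.28$, as required.

Let $N\ge5$. Lemma 2(a) bounds $|\partial_{n-1}\Phi_n|$ by $.71$, $1.26$, $.8$ and $.08$ for $n=3,4,5,6$, and by $.001$ for $n\ge7$. Lemma 2(b) gives $|\partial_6\Phi_n|\le3(.4)^2=.48$ and

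$$\sum_{m\ge7}|\partial_m\Phi_n|\le4(.16)^3+2\sum_{r\ge4}r(.004)^{r-1}<.02.$$

The coordinates $m\ge7$ thus contribute at most $.003$ to any weighted sum, however many there are. Four derivatives remain.

For $\Phi_2=g(T_3)-R_2$, we split $R_2$ according to whether $M_0=3$ or $M_0\ge5$. If $M_0=3$, choosing $0$ requires $M_4\ge5$, and either $M_2\ge5$ or a tie with strategy $2$. If $M_0\ge5$, it requires $M_2,M_4\ge5$. Hence

$$R_2=(T_3-T_5)T_5^2+\beta\,T_5(T_3-T_5)^2+\rho,$$

where now $\beta\le1/2$ is the probability of choosing $0$ from the tie $\{0,2\}$, and

$$\rho=\Pr(M_0,M_2,M_4\ge5\text{ and the choice is }0).$$

By (3), $\partial_3\rho=0$ and $0\le\partial_5\rho\le3T_5^2$. Therefore $0\le\partial_3R_2\le T_3T_5\le.101$. Since $.18\le g'(T_3)\le.26$, we get $|\partial_3\Phi_2|\le.26$. Also

$$\partial_5R_2=2T_3T_5-3T_5^2+\beta(T_3-T_5)(T_3-3T_5)+\partial_5\rho.$$

As $T_3>3T_5$ on $B$, this lies between $0$ and $(T_3^2+3T_5^2)/2$. So $|\partial_5\Phi_2|\le.24$.

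The event that defines $R_3$ requires $M_1,M_3\ge4$ and $M_5\ge6$. By (3), $0\le\partial_4R_3\le2T_4T_6\le.004$. Hence $|\partial_4\Phi_3|=|2T_4-T_2-\partial_4R_3|\le.2$.

Likewise, $0\le\partial_5R_4\le3T_5^2$. Hence $|\partial_5\Phi_4|=|3T_5^2-T_3^2-\partial_5R_4|\le.4$.

The weighted sums are bounded as follows.

| $n$ | bound on $\sum_m\lvert\partial_m\Phi_n\rvert\,\omega_m$ | $0.99\,\omega_n$ |
|---|---|---|
| 2 | $.26+.24(1.7)+.003=.671$ | $.693$ |
| 3 | $.71(.7)+.2(2)+.48(.15)+.003=.972$ | $.99$ |
| 4 | $1.26+.4(1.7)+.003=1.943$ | $1.98$ |
| 5 | $.8(2)+.48(.15)+.003=1.675$ | $1.683$ |
| 6 | $.08(1.7)+.003=.139$ | $.1485$ |
| $\ge7$ | $.001(.15)+.003<.004$ | $.1485$ |

Every row meets the required bound. ∎

*Proof of Theorem 3.* Take two solutions with $V(0)\ge1/3$, and let $D(t)$ be their distance in $\|\cdot\|$. By (2) and Propositions 8 and 9, for $t\ge t_1$,

$$D(t)\le e^{-(t-t_1)}D(t_1)+0.99\int_{t_1}^te^{-(t-s)}D(s)\,ds.$$

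Gronwall's inequality gives $D(t)\le D(t_1)e^{-(t-t_1)/100}$, and $D(t_1)\le1/.15$.

By Lemma 4, this applies to a solution and any of its forward time shifts. Each such solution is therefore Cauchy, and all of them converge to one rest point $T^*\in B$. Adding the delay $4\ln(2/\delta)$ from Lemma 4 proves part 1. By the slack in Proposition 8, the states in a small $\|\cdot\|$-ball around $T^*$ lie in $B$. Such a ball is forward invariant by Proposition 9, so $T^*$ is stable.

All of $T_2^*,T_3^*,\dots$ are below 1, so $z_0^*,z_1^*>0$. Lemma 1(a) then gives $z_n^*>0$ for all $n\le N$, by induction. Part 2 follows from $T_5^*<1/6$ and from $T_n^*\le(T_{n-1}^*)^3$ for $n\ge6$.

For part 3, let $\Phi'$ and $T'$ be the map and the rest point of the longer game, and put $\epsilon=T'_N\le6^{-3^{d-4}}$. Let $S$ be $T'$ with the coordinates above $N$ set to zero. Each of these coordinates was at most $\epsilon$. Now $S$ is a state in $B$ for both games, and Proposition 9 gives $\|\Phi'(S)-S\|=O(\epsilon)$.

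At $S$, the extra strategies of the longer game cost more than $N$. Strategy $N$ costs $N$, and strategy $N-1$ costs $N-1$ except with probability $\epsilon$. So the extra strategies affect a choice with probability at most $\epsilon$, and $\|\Phi(S)-S\|=O(\epsilon)$ in the shorter game. By Proposition 9, $\|S-T^*\|\le100\,\|\Phi(S)-S\|=O(\epsilon)$. ∎

### 4.4 Connection with sampling equilibrium

The $S(1)$ equilibria of Osborne and Rubinstein [5] are the rest points of (1) under uniform tie-breaking. Under this rule backward induction is not a rest point, because all strategies of the second mover tie there. The solution that starts there thus has $\delta>0$ at a later time. By Theorem 3, for every $d\ge3$ the game has exactly one $S(1)$ equilibrium, and it attracts every initial state.

## 5 Multiple trials

We now allow any $\kappa\ge1$ and any tie-breaking rule.

**Theorem 10.** There is $L(\kappa)=O(\kappa^4\log2\kappa)$ such that, for every length $d$, every tie-breaking rule and every initial state with $z_0+z_1>0$,

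$$\limsup_{t\to\infty}T_n(t)\le2^{-n/3}\qquad\text{for all }n\ge L(\kappa).$$

The function $L$ must grow at least linearly. The reason, observed in [9], is that many trials make backward induction locally stable. Indeed, let $\kappa>N+1$ and use the earliest-stop rule. The first mover leaves strategy $N$ only if some strategy meets at least two deviating opponents. Hence $\dot u_N=O(u_{N-1}^2)-u_N$ and $\dot u_{N-1}=O(u_N)-u_{N-1}$, so nearby interior trajectories converge to backward induction.

### 5.1 Moving the front

For a real number $x\ge0$ and a population $i\in\{0,1\}$, let $U_i(x)$ be the mass on strategies at most $x$. Let $\Pi_i(x)$ be the probability of choosing such a strategy. If some strategy has average cost at most $x$, then the choice is at most $x$.

For $x\le N$, each population has at least $\lfloor x/2\rfloor$ strategies that are at most $x$. If one of them meets only opponents at most $x$, its average cost is at most $x+2$. Therefore

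$$1-\Pi_i(x+2)\le\big(1-U_{1-i}(x)^\kappa\big)^{\lfloor x/2\rfloor}.\tag{7}$$

This also holds trivially for $x>N$.

We say that *level $x$ holds* if $U_0(x)$ and $U_1(x)$ are both at least $1-1/(2\kappa)$. In that case $U_i(x)^\kappa\ge1/2$, and every higher level holds too. Put

$$\sigma=\lceil\ln4\kappa\rceil,\qquad j=\lceil80(\kappa\ln(24\kappa)+1)\rceil,\qquad\tau=2+j+2\sigma,\qquad x_0=10^5\kappa^3\tau.$$

The first lemma says that unraveling is slow.

**Lemma 11.** If level $x\ge x_0$ holds at time $0$, then level $x+2\kappa\tau$ holds throughout $[0,\tau]$.

*Proof.* On $[0,1/\kappa]$ we have $U_i(x)^\kappa\ge1/(2e)$ for both $i$. So (7) gives $1-\Pi_i(x+2)\le1/(2\kappa)$, and level $x+2$ holds throughout this interval. Repeat the argument $\kappa\tau$ times. ∎

The second says that unraveling produces agents who never stop.

**Lemma 12.** Let $x_0\le X\le N-1$, and suppose that level $X$ holds on $[0,1]$. Then $z_0+z_1\ge e^{-2}(24\kappa)^{-\kappa X}$ at time $2$.

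*Proof.* Suppose that, throughout $[0,1]$, each population has a strategy of mass greater than $1-1/(4\kappa)$. By continuity these two strategies do not change. Call them $a<b$. Since level $X$ holds, $b\le X$, so the owner of $a$ also has the strategy $b+1$. With probability at least $1/2$, both $a$ and $b+1$ meet only $b$, and then $b+1$ is strictly cheaper than $a$. So $\pi_a\le1/2$, which gives $z_a(1)\le(1+e^{-1})/2<3/4$, a contradiction.

Hence at some time $s\in[0,1]$, some population has no strategy of mass greater than $1-1/(4\kappa)$. Let $b\le X$ be its least median. For $m=b$ or $m=b-2$, this population has mass at least $1/(8\kappa)$ both on strategies at most $m$ and on strategies at least $m+2$. Both masses stay above $1/(24\kappa)$ on $[s,s+1]$.

Consider a revising agent of the other population during this time. Suppose that her never-stop strategy meets only opponents at most $m$, and that her other strategies up to $m+1$ meet only opponents at least $m+2$. Then the never-stop strategy has average cost at most $m+2$, and all others have average cost at least $m+3$. At most $X$ strategies are constrained, so this event has probability at least $(24\kappa)^{-\kappa X}$. Now apply (2). ∎

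The third says that late-stopping agents multiply until they pull the level down.

**Lemma 13.** Let $x_0\le X\le N$, let $J$ be a positive integer, and put $p=U_0(X/2)+U_1(X/2)$. Suppose that level $X$ holds on $[0,J+2\sigma]$ and that $p(0)e^{JX/80}>2$. Then level $X-2\kappa\tau-1$ holds at some time in this interval.

*Proof.* Put $X_1=X-X/(2\kappa)+2$. Call a time *good* if, for each population, the probability that all strategies have average cost above $X_1$ is at least $1/2$.

At a good time, take a strategy $k\le X/2$ of population $i$. With probability at least $U_{1-i}(X/2)/2$, its first opponent is at most $X/2$ and the others are at most $X$. Its average cost is then at most $X_1$. Independently, with probability at least $1/2$, all other strategies cost more than $X_1$. Thus $\pi_k\ge U_{1-i}(X/2)/4$. Each population has at least $X/5$ such strategies, so $\dot p\ge(X/20-1)p$ at good times. At all times, $\dot p\ge-p$.

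If good times filled at least half of each of the $J$ unit intervals of $[0,J]$, we would get $p(J)\ge p(0)e^{J(X/40-1)}>2$, which is impossible. So at least half of some unit interval is not good. At such times $\Pi_0(X_1)+\Pi_1(X_1)\ge1/2$. At the end $s\le J$ of that interval, (2) gives $U_i(X_1)\ge1/(8e)>1/25$ for some $i$.

Put $X_2=X-X/(2\kappa^2)+4$. During $[s,s+2\sigma]$, take a strategy at most $X_1$ of population $1-i$. With probability at least $e^{-2\sigma}/50\ge1/(6000\kappa^2)$, its first opponent is at most $X_1$ and the others are at most $X$. Its average cost is then at most $X+2-(X-X_1)/\kappa\le X_2$. There are at least $X/4$ such strategies, so

$$1-\Pi_{1-i}(X_2)\le e^{-X/(24000\kappa^2)}\le e^{-\sigma}\le\frac1{4\kappa}.$$

By (2), $1-U_{1-i}(X_2)\le1/(2\kappa)$ on $[s+\sigma,s+2\sigma]$. On this interval, (7) gives $1-\Pi_i(X_2+2)\le2^{-\lfloor X_2/2\rfloor}\le1/(4\kappa)$. By (2) again, level $X_2+2$ holds at time $s+2\sigma$. Finally, $X\ge x_0$ implies $X_2+2\le X-2\kappa\tau-1$. ∎

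*Proof of Theorem 10.* Let $L=x_0+2\kappa\tau+3$. We may assume $N\ge L$, since otherwise $T_n=0$ for all $n\ge L$.

Level $N$ always holds, and $z_0+z_1>0$ at time $0$. Lemma 13, with $X=N$ and $J$ large enough, shows that level $N-2\kappa\tau-1$ holds at some time.

Now suppose that level $x$ holds at time $t$, where $x$ is an integer with $x_0\le x\le N-2\kappa\tau-1$. By Lemma 11, level $X=x+2\kappa\tau\le N-1$ holds on $[t,t+\tau]$. By Lemma 12 and the choice of $j$,

$$p(t+2)\,e^{jX/80}\ge e^{X-2}>2.$$

Lemma 13 with $J=j$ shows that level $x-1$ holds at some time in $[t+2,t+\tau]$.

By induction, level $x_0$ holds at some time. Applying the same step repeatedly with $x=x_0$, we see that it recurs forever, with gaps between $2$ and $\tau$. By Lemma 11, level $L-3$ then holds at all large times. At those times, for $n\ge L$, (7) with $x=n-3$ gives

$$\Phi_n\le2^{-\lfloor(n-3)/2\rfloor}\le2^{-n/3}.$$

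The theorem follows from (2). ∎

## 6 Conclusion

We have treated a best experienced payoff revision as a calibrated selection among strategies, and used its smoothness to control a system of unbounded dimension. With one trial per strategy, the cooperative state of the centipede game is unique and almost globally stable at every length $d\ge3$, and it is approached at a rate that does not depend on the length. With $\kappa$ trials, unraveling from interior states is eventually confined to polynomially many nodes in $\kappa$.

Several questions remain. We have not proved that the cycles observed for large $\kappa$ exist, and the true order of $L(\kappa)$ lies somewhere between $\kappa$ and $\kappa^4\log\kappa$. It would also be interesting to treat agents who test only some of their strategies, and to find other games in which the smoothness of calibrated choice yields a contraction.
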